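# Discrete-Time Conewise Linear Systems: A Finite Test for the Number of Switches That Is Exact for Almost Every System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time conewise linear systems (CLS) with invertible modes on a polyhedral partition, and ask whether every solution switches at most $p$ times. The known conditions, due to Daafouz, Lohéac, Morărescu and Postoyan, are sufficient and must be checked for infinitely many sequences of dwell times. We give a test made of finitely many linear programs, indexed by a level $L$. For each partition and Lebesgue-almost every choice of the modes, the bound $p$ holds if and only if the test is passed at all high levels. For the same systems, if each solution switches finitely often, then the number of switches is uniformly bounded, and the bound survives small relative disturbances. For fixed $p$, and locally in the parameters under a generic spectral assumption, level $L$ uses $O(L^{p+2})$ linear programs and is exact outside a set of measure at most $Ce^{-cL^\alpha}$, with $\alpha>0$. An example shows that an exceptional set of systems is unavoidable in the passage from finite to bounded switching.

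**Index Terms.** Conewise linear systems, number of switches, linear programming, transversality, exponential stability.

## I. Introduction

A conewise linear system (CLS) applies one of finitely many linear maps, selected by the cone that contains the state. Deciding stability is NP-hard already for two half-spaces [2]. Motivated by a problem of insulin infusion, Daafouz, Lohéac, Morărescu and Postoyan [1] singled out the CLS whose solutions switch finitely often. Stability is much simpler for this class, and the difficulty lies in recognizing its members.

The main results of [1] are sufficient conditions for a uniform bound on the number of switches. Their Theorem 3 gives a bound $p$ when certain cones are trivial for every sequence of dwell times. Their Theorem 4 treats two cones in $\mathbb R^n$ and gives the bound $n$. It handles the last dwell time by Farkas' lemma, but the other $n-2$ still range over all positive integers. We know of no later improvement of these conditions.

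We replace them by a finite test and prove its converse for almost every system. We allow any dimension, any number of polyhedral cones and any $p$. The modes are invertible, as in [1], but the dynamics need not be continuous. The results are as follows.

1. For every such system, a test of our form can be passed if and only if the bound $p$ survives small relative disturbances (Theorem 2).
2. For almost every system, finite switching of each solution implies a uniform bound. A bound $p$ then holds if and only if it is certified by the test built on the eigenvectors with positive eigenvalues (Theorem 3(i)–(ii)).
3. Near any system satisfying a generic spectral assumption, the measure of the set on which this test is conservative decays like a stretched exponential of the level (Theorem 3(iii)).

In particular, for each $p$, one procedure decides the bound on an open set of systems of full measure (Corollary 1).

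Several ideas come from earlier work. Long-time switching of continuous-time CLS is studied in [3]. Approximating a map by a graph on small cells is classical [4], and Theorem 2 is an argument of that kind. Weighted graph abstractions and their robustness are used in [5] for event-triggered systems. The role of positive eigenvalues is familiar from linear loops [6], and decidability for almost all real data is proved for a single linear map in [7], [8]. Our converse follows the pattern of Morse–Smale theory, namely generic transversality [9] and the inclination lemma [10]. Those theorems do not apply directly, since our maps are not diffeomorphisms and only finitely many parameters can vary. We prove the versions that we need.

Section II states the problem. Section III studies a single mode and derives a stability criterion. Section IV presents the test and the main theorem, which is proved in Section V. Section VI gives examples and Section VII concludes. One measure estimate is deferred to the appendix.

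**Notations.** $\mathbb N=\{0,1,\dots\}$, and $|\cdot|$ is the Euclidean norm. The *direction* of $x\ne0$ is $x/|x|$. The *size* of an interval of integers is its cardinality. GES means globally exponentially stable.

## II. Problem formulation and motivation

### A. Problem statement

Let $n,m\ge2$. Fix cones
$$\mathcal C_i=\{x\in\mathbb R^n: hx\ge0\ \text{ for all }h\in H_i\},\qquad i=1,\dots,m,$$
where each $H_i$ is a finite set of non-zero rows, and put $H=\bigcup_iH_i$. The cones cover $\mathbb R^n$ and have non-empty, pairwise disjoint interiors. Hence an interior point of one cone belongs to no other. We consider
$$x_{t+1}=A_ix_t,\qquad x_t\in\mathcal C_i,\tag{1}$$
with invertible matrices $A_i$. On a common boundary, any of the corresponding modes may be used.

The parameter $\theta=(A_1,\dots,A_m)$ lies in a vector space $\mathcal P$, which is either

- the space of tuples with $A_i=A_j$ on $\mathcal C_i\cap\mathcal C_j$ for all $i,j$, as in [1]; or
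- the space of all tuples.

We put $d=\dim\mathcal P$. Measure always means Lebesgue measure on $\mathcal P$.

Following [1], the *number of switches* of a solution is the least number of changes of index among the sequences $(i_t)$ with $x_t\in\mathcal C_{i_t}$. Let $p^\star\in\mathbb N\cup\{\infty\}$ be its supremum over all solutions.

**Definition 1.** For $\varepsilon\ge0$, an *$\varepsilon$-run* is a sequence $(x_t,i_t)$, indexed by an interval of $\mathbb Z$, with
$$x_t\in\mathcal C_{i_t}\setminus\{0\},\qquad |x_{t+1}-A_{i_t}x_t|\le\varepsilon|x_t|.$$
Its *word* is $(i_t)$. Its *jumps* are the times with $i_t\ne i_{t-1}$, and its *sojourns* are the maximal intervals on which $i_t$ is constant. A *run* is a $0$-run. A run is *strict* if $x_t\in\operatorname{int}\mathcal C_{i_t}$ for all $t$.

If no run has more than $p$ jumps, then $p^\star\le p$. A finite strict run with $q$ jumps gives $p^\star\ge q$.

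**Definition 2.** The integer $p$ is a *robust bound* if, for some $\varepsilon>0$, no $\varepsilon$-run has more than $p$ jumps.

Having the robust bound $p$ is an open condition on $\theta$. So is having a finite strict run with a given word.

### B. Limitations of the existing conditions

The dwell times in [1, Theorems 3 and 4] cannot simply be capped. Take $m=2$, $H_1=\{K\}$, $H_2=\{-K\}$ and $A_1=A_2+BK$, with $\det A_1\det A_2>0$. Suppose that $A_2$ has three distinct positive eigenvalues with eigenvectors outside $\ker K$.

For any $N\ge1$, some combination $x$ of these eigenvectors has $Kx>0$ and makes the exponential sum $t\mapsto KA_2^tx$ change sign exactly at $1/2$ and $N+1/2$. Put $x_0=A_1^{-1}A_2x$, so that $Kx_0=(\det A_2/\det A_1)Kx>0$. The solution from $x_0$ spends exactly $N$ instants in $\mathcal C_2$ between two switches. A finite test must therefore account for arbitrarily long sojourns without listing them.

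## III. Stability results

### A. Long sojourns

**Assumption 1.** Each $A_i$ has $n$ distinct non-zero eigenvalues, and two of them have equal modulus only if they are conjugate. No $h\in H_i$ annihilates a real or complex eigenvector of $A_i$.

This condition is open, and it holds outside a proper algebraic subset of $\mathcal P$. Indeed, the linear map $\theta\mapsto A_i$ is onto. A violation makes $A_i$ singular, or a pair $(h,A_i)$ unobservable, or gives a relation $\lambda_u\lambda_{u'}=\lambda_v\lambda_{v'}$ between eigenvalues with $\{u,u'\}\ne\{v,v'\}$. The product of the differences $\lambda_u\lambda_{u'}-\lambda_v\lambda_{v'}$ is a non-zero symmetric polynomial.

Under Assumption 1, positive constants $c,C,C_0,C_1,\dots$ and the integer $L_0$ below may depend on the partition, on $p$ and on $\theta$. They can be kept fixed as $\theta$ varies in a small neighbourhood, since they depend only on bounds for the matrices and their eigen-data.

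Order the eigenvalues of $A_i$ by non-increasing modulus, listing first the member of a conjugate pair with positive imaginary part. Let $v_{i,u}$ and $w_{i,u}$ be unit right and left eigenvectors, real for real eigenvalues.

An *anchor* $a$ consists of a mode $i=i(a)$ and a unit vector $v_a\in\mathcal C_i$ with $A_iv_a=\lambda_av_a$ and $\lambda_a>0$. By Assumption 1, $v_a\in\operatorname{int}\mathcal C_i$, so each mode has at most $n$ anchors. Let $w_a$ be the unit left eigenvector for $\lambda_a$ with $w_av_a>0$. With $w$ ranging over the left eigenvectors $w_{i,u}$ of the other eigenvalues, define
$$D_a(L)=\{x\ne0:\ w_ax\ge2^L|wx|\ \text{ for all }w\}.$$
The directions in $D_a(L)$ tend to $v_a$ as $L\to\infty$. Take $L_0\ge2$ so large that $D_a(L_0-1)\subset\operatorname{int}\mathcal C_{i(a)}$ for all $a$. The sets $D_a(L_0)$ are pairwise disjoint.

Let $E_a^+$ and $E_a^-$ be the real spectral subspaces of $A_{i(a)}$ for the eigenvalues of modulus $\ge\lambda_a$ and $\le\lambda_a$, respectively. The following fact is read off from the eigen-coordinates.

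**(F)** If $x\in D_a(L_0-1)\cap E_a^-$, then $(A_{i(a)}^tx)_{t\ge0}$ is a strict run whose direction tends to $v_a$. Conversely, a run that stays in $D_a(L_0)$ for all large $t$ lies in $E_a^-$ at those times. This applies in particular if its direction tends to $v_a$. The same statements hold with $E_a^+$ in backward time.

**Lemma 1.** Under Assumption 1, there are $L_0$ and $C_0$ such that the following hold for every $L\ge L_0$ and every run with constant mode.

1. For each anchor $a$, the times with $x_t\in D_a(L)$ form an interval.
2. At most $C_0L$ times belong to none of these intervals.

*Proof.* Let $i$ be the mode. Only anchors of mode $i$ matter. Each inequality defining $D_a(L)$ holds on a half-line of times, always, or never. This proves item 1.

Group the eigenvalues by modulus. For two groups with non-zero coordinates, the logarithm of the ratio of the moduli of these coordinates is affine in $t$, with slope at least $c$ in absolute value. Hence, at all but $CL$ times, one group dominates all others by a factor $2^L$. The times at which a given group dominates form an interval $I$. On $I$ we have $x_t=z_t+O(2^{-L}|z_t|)$, where $z_t$ is the component of $x_t$ in that group.

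Suppose that the group is $\rho e^{\pm\mathrm i\omega}$ with $0<\omega<\pi$, and take $h\in H_i$. Then $hz_t=\kappa\rho^t\cos(\omega t+\varphi)$, and $\kappa\rho^t\ge c|z_t|$ by Assumption 1. The cosine is at most $-\cos(\omega/2)$ at one of any $\lceil2\pi/\omega\rceil+1$ consecutive times. For $L_0$ large, such a time in $I$ would give $hx_t<0$. Thus $I$ has bounded size. The same argument with two consecutive times handles a negative eigenvalue.

Suppose that the eigenvalue is positive and $t\in I$. If $z_t\notin\mathcal C_i$, some $h\in H_i$ has $hz_t\le-c|z_t|$, which is again impossible. So $z_t$ is a positive multiple of some $v_a$, and $x_t\in D_a(L)$. ∎

A *visit* to $a$ is a maximal interval of times at which a run lies in $D_a(L_0)$. By Lemma 1, a run with $q$ jumps has at most $n(q+1)$ visits, and at most $(q+1)C_0L_0$ times outside its visits. With (F), this shows that the direction of any run on $\mathbb N$ with finitely many jumps tends to an anchor.

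### B. Global exponential stability

In this setting, the criterion of [1, Theorem 1] becomes an eigenvalue test.

**Theorem 1.** Suppose that Assumption 1 holds and that no run has more than $p$ jumps. Let $\lambda^\star=\max_a\lambda_a$. Then all solutions satisfy $|x_t|\le C(\lambda^\star)^t|x_0|$, and the origin is GES if and only if $\lambda^\star<1$.

*Proof.* Anchors exist by the preceding paragraph. During a visit to $a$, the norm $|x_t|$ is comparable to $w_ax_t$, which is multiplied by $\lambda_a$ at each step. The number of visits and the number of remaining steps are uniformly bounded, which gives the estimate. The solutions $\lambda_a^tv_a$ show that $\lambda^\star<1$ is necessary. ∎

## IV. CLS with a bounded number of switches

### A. A finite test

Assumption 1 is not needed in this subsection.

**Definition 3.** A *gate system* consists of finitely many polyhedral cones $U_a\subset\mathcal C_{i(a)}$ and an integer $T\ge1$, such that every run with $T$ instants and constant mode $i$ meets some $U_a$ with $i(a)=i$. Its *width* is the largest diameter of the intersection of a gate $U_a$ with the unit sphere.

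A run is *at $a$* at time $t$ if $x_t\in U_a$ and $i_t=i(a)$. We add a symbol $\star$ and agree that every run is at $\star$ at all times.

Given $p\in\mathbb N$, form a graph on the gates and $\star$. It has an edge $a\to b$ of weight $q\in\{0,\dots,p+1\}$ whenever some finite run with at least two instants

- starts at $a$ and ends at $b$;
- has exactly $q$ jumps;
- has no sojourn of size greater than $T+1$.

The **test is passed** if every walk $\star\to a_1\to\dots\to a_N\to\star$, with $N\ge0$ and gates $a_1,\dots,a_N$, has total weight at most $p$.

There are at most $2(m(T+1))^{p+2}$ words to consider. For each word and pair $(a,b)$, one asks whether a polyhedral cone of initial states differs from $\{0\}$. This takes at most $2n$ linear programs in $n$ variables. The condition on walks is a reachability question in a finite graph, once accumulated weights are truncated at $p+1$.

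**Theorem 2.** Consider any system (1) with invertible modes.

(i) If the test is passed for some gate system, then $p$ is a robust bound.

(ii) If $p$ is a robust bound, then the test is passed for every gate system of sufficiently small width. Gate systems of arbitrarily small width exist.

*Proof.* (i) Say that a perturbed run is *$\eta$-near $a$* at time $t$ if $i_t=i(a)$ and $\operatorname{dist}(x_t,U_a)\le\eta|x_t|$. For $a=\star$ there is no condition. By invertibility, any sequence of $\varepsilon$-runs with a fixed finite word, $|x_0|=1$ and $\varepsilon\to0$ has a subsequence converging to a run.

Only finitely many words enter the graph. Hence there is $\eta>0$ with the following property: if an $\eta$-run with one of these words starts $\eta$-near $a$ and ends $\eta$-near $b$, then some run with that word goes from $a$ to $b$. By the same compactness, there is $\varepsilon\in(0,\eta]$ such that every $\varepsilon$-run with $T$ instants and constant mode comes $\eta$-near a gate.

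Suppose that an $\varepsilon$-run has more than $p$ jumps. Truncate it to a finite one with exactly $p+1$ jumps. Cut it at every time, other than the first and last, at which it is $\eta$-near a gate. No piece has a sojourn of size greater than $T+1$. The pieces give a walk of weight $p+1$, so the test is not passed.

(ii) Let the width be $\delta$. Given a walk, choose a run for each edge. Rescale these runs successively, so that each starts with the norm at which the preceding one ends. Concatenate them, replacing the last state of each by the first state of the next. The two states have the same mode and relative distance at most $\delta$. We obtain a $(\delta\max_i\|A_i\|)$-run whose number of jumps is the weight of the walk. For small $\delta$, this weight is at most $p$.

Finally, subdividing each $\mathcal C_i$ into narrow polyhedral cones gives a gate system with $T=1$. ∎

### B. A necessary and sufficient condition for almost every system

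Under Assumption 1, at most $mn$ gates are needed, however small the width. For an anchor $a$ and an integer $L\ge L_0$, put
$$U_a(L)=\{x:\ w_ax\ge2^L\max(|\operatorname{Re}wx|,|\operatorname{Im}wx|)\ \text{ for all }w\},$$
with $w$ as in the definition of $D_a(L)$. This cone is polyhedral, and
$$D_a(L)\subset U_a(L)\setminus\{0\}\subset D_a(L-1).$$
By Lemma 1, these cones form a gate system with $T=\lfloor C_0L\rfloor+1$. We call its test the *test at level $L$*. For a fixed system and fixed $p$, it uses $O(L^{p+2})$ linear programs, each with $O(L)$ constraints.

We now describe the exceptional systems. For a word $(i_0,\dots,i_\tau)$, put $M_0=I$ and $M_t=A_{i_{t-1}}\cdots A_{i_0}$. A list of $s\ge0$ pairs $(t_j,h_j)\in\{0,\dots,\tau\}\times H$ is *admissible* if the rows attached to any one time are linearly independent. Let $V_i^k$ have columns $v_{i,1},\dots,v_{i,k}$, and let $W_i^r$ have rows $w_{i,1},\dots,w_{i,r}$. For an admissible list and $r\ge0$ with $1\le k=s+r\le n$, form the square matrix
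$$G=\begin{bmatrix}h_1M_{t_1}\\ \vdots\\ h_sM_{t_s}\\ W_{i_\tau}^rM_\tau\end{bmatrix}V_{i_0}^k.\tag{2}$$

**Definition 4.** The system is *non-degenerate* if it satisfies Assumption 1 and all matrices (2) are invertible.

**Theorem 3.** Almost every $\theta\in\mathcal P$ is non-degenerate. Moreover, the following hold.

(i) If $\theta$ is non-degenerate and each solution switches finitely often, then $p^\star<\infty$.

(ii) If $\theta$ is non-degenerate and $p\in\mathbb N$, the following are equivalent:

- (a) every solution switches at most $p$ times;
- (b) the test is passed at all sufficiently high levels;
- (c) the test is passed at some level;
- (d) $p$ is a robust bound.

(iii) Let $\theta_0$ satisfy Assumption 1 and let $p\in\mathbb N$. There are a neighbourhood $Q\subset\mathcal P$ of $\theta_0$ and $C,c>0$ with the following property. For each $L\ge L_0$, outside a subset of $Q$ of measure at most
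$$C\exp(-cL^\alpha),\qquad\alpha=\frac1{d\,(n(p+2)+1)},$$
the test at level $L$ is passed if and only if $p^\star\le p$.

Non-degeneracy consists of countably many conditions, but a user of the test need not check them. By Theorem 2, a passed test is always a valid certificate.

**Corollary 1.** Fix $p$ and suppose Assumption 1. For $L=L_0,L_0+1,\dots$, run the test at level $L$, and search by linear programming for a strict run with $p+1$ jumps and at most $L$ instants. Answer "$p^\star\le p$" if the test is passed, and "$p^\star>p$" if such a run is found. Every answer is correct, and the procedure stops on an open subset of $\mathcal P$ of full measure.

If the data are algebraic numbers, these linear programs can be solved exactly. Theorem 3 and Corollary 1 are proved in Section V-D.

## V. Transversality analysis

### A. Consequences of non-degeneracy

The next estimate is proved in the appendix. We set $\|G^{-1}\|=\infty$ when $G$ is singular.

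**Proposition 1.** Every $\theta_0$ satisfying Assumption 1 has a neighbourhood $Q$ and a constant $C$ such that, for every matrix (2) and every $R\ge1$,
$$\operatorname{meas}\{\theta\in Q:\ \|G^{-1}\|>\exp(C(\tau+1)R^d)\}\le Ce^{-R}.$$

In Sections V-A to V-C, the system is non-degenerate. The letters $a,b$ denote anchors or $\star$, and $E_\star^\pm=\mathbb R^n$.

**Lemma 2.** Take a word $(i_0,\dots,i_\tau)$, with $i_0=i(a)$ if $a\neq\star$ and $i_\tau=i(b)$ if $b\ne\star$. Put
$$k=\dim E_a^+,\qquad r=\operatorname{codim}E_b^-,\qquad X=\{x\in E_a^+:M_\tau x\in E_b^-\}.$$
Let $\Gamma\ge1$ bound $\|G^{-1}\|$ for all matrices (2) built on this word.

(i) If some $x\in X\setminus\{0\}$ satisfies $h_jM_{t_j}x=0$ for an admissible list of $s\ge0$ pairs, then $s+r<k$.

(ii) Take an admissible list with $s+r\le k$. For all $\beta\in\mathbb R^s$ and $y\in\mathbb R^n$, there is $\xi\in E_a^+$ with
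$$h_jM_{t_j}\xi=\beta_j,\qquad M_\tau\xi-y\in E_b^-,\qquad|\xi|\le C\Gamma(|\beta|+|y|).$$

(iii) Suppose that a run with this word satisfies $|x_0|=1$, $\operatorname{dist}(x_0,E_a^+)\le\eta$ and $\operatorname{dist}(x_\tau,E_b^-)\le\eta|x_\tau|$. Then some $x^*\in X$ satisfies $M_tx^*\in\mathcal C_{i_t}$ for all $t$, and
$$|x^*-x_0|\le e^{C(\tau+1)}\Gamma^2\eta.$$

*Proof.* The complexifications of $E_a^+$ and $E_b^-$ are the range of $V_{i_0}^k$ and the kernel of $W_{i_\tau}^r$.

(i) Suppose that $s+r\ge k$. Keep the first $\min(r,k)$ left eigenvectors and $k-\min(r,k)$ pairs. The resulting matrix (2) annihilates the coordinate vector of $x$, a contradiction.

(ii) Form (2) with $k-s\ge r$ left eigenvectors. Solve $G\zeta=(\beta,W_{i_\tau}^ry,0)$ and take $\xi=\operatorname{Re}(V_{i_0}^k\zeta)$.

(iii) This is an error bound of Hoffman type [11]. Let $x'$ be the orthogonal projection of $x_0$ on $E_a^+$. Then $\operatorname{dist}(M_\tau x',E_b^-)\le e^{C(\tau+1)}\eta$. If $r\ge k$, the matrix $W_{i_\tau}^kM_\tau V_{i_0}^k$ gives $|x'|\le e^{C(\tau+1)}\Gamma\eta$, and $x^*=0$ will do.

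If $r<k$, item (ii) with $s=0$ shows that $\dim X=k-r$. It also gives $x''\in X$ such that, with $\eta'=e^{C(\tau+1)}\Gamma\eta$,
$$|x''-x_0|\le\eta',\qquad hM_tx''\ge-\eta'\quad(0\le t\le\tau,\ h\in H_{i_t}).$$
Let $x^*$ be the point nearest to $x''$ in the cone $\{x\in X:M_tx\in\mathcal C_{i_t}\text{ for all }t\}$. The optimality conditions and Carathéodory's theorem give
$$x^*-x''=\sum_{j=1}^s\mu_jg_j,\qquad\mu_j\ge0.$$
Here the $g_j$ are linearly independent, and $g_j$ is the gradient in $X$ of a constraint $h_jM_{t_j}$ that vanishes at $x^*$. The list $(t_j,h_j)$ is therefore admissible, and $s\le k-r$.

By (ii), some $\xi\in X$ with $|\xi|\le C\Gamma$ has $\langle g_j,\xi\rangle=1$ for all $j$. Hence
$$|x^*-x''|^2=-\sum_j\mu_j\langle g_j,x''\rangle\le\eta'\sum_j\mu_j=\eta'\langle x^*-x'',\xi\rangle\le C\Gamma\eta'|x^*-x''|.$$
The claim follows. ∎

### B. Gluing runs

A *link from $a$ to $b$* is a run with the following behaviour at its ends. If $a=\star$, it has a first instant. Otherwise it is defined for all sufficiently negative times, and its direction tends to $v_a$ as $t\to-\infty$. The symmetric condition is imposed for $b$.

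A *chain* is a sequence of links in which each link ends at the anchor where the next begins. The empty chain from an anchor to itself is allowed.

**Lemma 3.**

(i) If there is a link from $a$ to $b$ with $q$ jumps, there is a strict one.

(ii) Let $x$ be a strict link from $\star$ to an anchor $a$ with $q$ jumps. Let $z$ be a link from $a$ to $b$ with $q'$ jumps. Then there are strict links from $\star$ to $b$ with $q+q'$ jumps whose initial states are arbitrarily close to that of $x$.

*Proof.* (i) Call the link $z$. By (F), we can shift time and choose a window $[0,\tau]$ as follows. If $a=\star$, then $0$ is the first instant. Otherwise $z_t\in D_a(L_0)\cap E_a^+$ for all $t\le0$. Likewise, either $\tau$ is the last instant, or $z_t\in D_b(L_0)\cap E_b^-$ for all $t\ge\tau$.

For each $t$ in the window, choose a maximal independent set among the rows of $H_{i_t}$ that vanish at $z_t$. Choose also $y_t\in\operatorname{int}\mathcal C_{i_t}$. Lemma 2(i)–(ii) gives $\xi\in X$ with $hM_t\xi=hy_t$ for the chosen rows. By linearity, $hM_t\xi=hy_t>0$ for every $h\in H_{i_t}$ that vanishes at $z_t$.

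For small $\eta>0$, the state $z_0+\eta\xi$ therefore generates a strict run on the window with the same word. By (F), it extends to the required link.

(ii) By (i) we may assume that $z$ is strict, with a window $[0,\tau]$ as above. Choose $\sigma$ such that $x_t\in D_a(L_0)\cap E_a^-$ for $t\ge\sigma$. After rescaling $z$, write
$$x_\sigma=v+f,\qquad z_0=v+g.$$
Here $v$ is a positive multiple of $v_a$, while $f$ and $g$ lie in the spectral subspaces of moduli $<\lambda_a$ and $>\lambda_a$, respectively.

Let $\bar A=A_{i(a)}/\lambda_a$, so that $\bar A^Nf\to0$. Since $z_0\in X\setminus\{0\}$, Lemma 2(i)–(ii) with $s=0$ gives $\xi_N\in E_a^+$ with
$$\xi_N\to0,\qquad M_\tau(\bar A^Nf+\xi_N)\in E_b^-.$$
Consider the orbit of $\bar A$ given by
$$y_t=v+\bar A^tf+\bar A^{t-N}(g+\xi_N),\qquad0\le t\le N.$$
The eigen-coordinates of $\bar A^tf$ and $\bar A^{t-N}g$ are no larger in modulus than those of $f$ and $g$. Also, $\bar A^{t-N}\xi_N\to0$ uniformly in $t$. Hence all $y_t$ lie in $D_a(L_0-1)$ for large $N$. Furthermore,
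$$y_0\to x_\sigma,\qquad y_N\to z_0,\qquad M_\tau y_N\in E_b^-.$$

Pull $y_0$ back to the initial time along the word of $x$. For large $N$, the resulting state generates a strict run that follows the word of $x$ up to $\sigma$, makes $N$ steps in mode $i(a)$, and follows the word of $z$ up to $\tau$. If $b$ is an anchor, (F) continues this run towards $v_b$ without further jumps. Its initial state tends to that of $x$ as $N\to\infty$. ∎

### C. From edges to chains

Put $\nu=n(p+2)$. Let $\Gamma(\ell)\ge1$ bound $\|G^{-1}\|$ for the finitely many matrices (2) whose word has $\tau\le\ell$ and at most $p+1$ jumps.

**Lemma 4.** There is $C_1\ge2$ with the following property. Suppose that $\ell_0\ge1$, $L\ge L_0$, and
$$\ell_{j+1}\ge C_1\big(\ell_j+\ln\Gamma(C_1\ell_j)\big)\quad(0\le j\le\nu),\qquad L\ge C_1\ell_{\nu+1}.\tag{3}$$
Then, for each edge $a\to b$ of weight $q$ at level $L$, there is a finite chain from $a$ to $b$ with $q$ jumps in total.

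*Proof.* Take a run realizing the edge. If $a$ is an anchor, prolong it backwards by $\lceil\ell_{\nu+1}\rceil$ steps of $A_{i(a)}^{-1}$. The run starts in $D_a(L-1)$, and each step changes the ratios of eigen-coordinates by a bounded factor. For $C_1$ large, the added states therefore lie in $D_a(L_0)$. If $b$ is an anchor, prolong the run forwards in the same way. No jump is added.

The prolonged run has at most $\nu$ visits. So one of the $\nu+1$ intervals $[\ell_j,\ell_{j+1})$ contains the size of no visit. Fix this $j$, and call a visit *long* if its size is at least $\ell_{j+1}$. At an end of the run labelled by an anchor, the visit is long.

Delete all steps between two instants of the same long visit. What remains are pieces joining the last instant of a long visit to the first instant of the next. There are also an initial piece if $a=\star$ and a final piece if $b=\star$. If no visit is long, the whole run is one piece. The pieces contain all the jumps, and each has at most $C\ell_j$ instants.

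Let $[t,t']$ be a long visit to an anchor $a'$. At time $t$, the coordinates of the eigenvalues of modulus less than $\lambda_{a'}$ are dominated by $w_{a'}x_t$. Relative to the anchor coordinate, they then decay geometrically. The same holds backwards from $t'$ for the larger moduli. Thus, with $\eta=Ce^{-c\ell_{j+1}}$,
$$\operatorname{dist}(x_{t'},E_{a'}^+)\le\eta|x_{t'}|,\qquad\operatorname{dist}(x_t,E_{a'}^-)\le\eta|x_t|.$$

Consider a piece $x_0,\dots,x_\tau$ whose ends are labelled $a'$ and $b'$, normalized by $|x_0|=1$. Lemma 2(iii) and invertibility give $x^*\in E_{a'}^+$ with $M_\tau x^*\in E_{b'}^-$, $M_tx^*\in\mathcal C_{i_t}$, and
$$|M_tx^*-x_t|\le e^{C\ell_j}\,\Gamma(C_1\ell_j)^2\,e^{-c\ell_{j+1}}\,|x_t|\qquad(0\le t\le\tau).$$
Here $C$ and $c$ do not depend on $C_1$. By (3), a large $C_1$ makes this relative error smaller than any prescribed constant. Then $(M_tx^*)$ is a run with the same word, and its ends lie in $D_{a'}(L_0-1)$ and $D_{b'}(L_0-1)$ when these labels are anchors. By (F), it extends to a link from $a'$ to $b'$ with the same jumps. These links form the required chain. ∎

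### D. Proofs of Theorem 3 and Corollary 1

Letting $R\to\infty$ in Proposition 1 shows that each matrix (2) is singular only on a null subset of $Q$. There are countably many such matrices, and countably many neighbourhoods $Q$ cover the parameters satisfying Assumption 1. Hence almost every $\theta$ is non-degenerate.

*Proof of (i).* By Lemma 2(i) with $a=b=\star$, a run lies on the boundary of its cone at most $n-1$ times. At all other times, the state belongs to only one cone. So every run on $\mathbb N$ has finitely many jumps, and its direction tends to an anchor.

Suppose that $p^\star=\infty$. Call a unit vector *bad* if it is the limit of the initial states of runs on $\mathbb N$ whose numbers of jumps tend to infinity. The set of bad vectors is closed and non-empty. A subsequence of such runs converges, at each time, to a run $z$. Every direction $z_t/|z_t|$ is bad, since deleting $t$ steps removes at most $t$ jumps. The anchor to which $z$ tends is therefore bad.

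Let $a$ be any bad anchor, and take runs witnessing this. Their first exit times from $D_a(L_0)$ are eventually finite and tend to infinity. Shift these times to $0$, normalize the states at time $0$, and pass to a subsequence. The limit is a run $z$ on $\mathbb Z$ with
$$z_t\in D_a(L_0)\quad(t<0),\qquad z_0\notin\operatorname{int}D_a(L_0).$$
The shifted runs still have unboundedly many jumps after time $0$. By (F) and the preceding paragraph, $z$ is a link from $a$ to a bad anchor $a'$. If $z$ has no jump, it is an orbit of $A_{i(a)}$ in $E_a^+$ that is not collinear with $v_a$, and so $\lambda_{a'}>\lambda_a$. There are finitely many anchors, so repeating this construction gives an infinite chain with infinitely many jumps in total.

Starting from $x^0=(\lambda_a^tv_a)_{t\ge0}$, use Lemma 3(ii) to attach the links of this chain one at a time. We obtain strict runs $x^j$ on $\mathbb N$ whose numbers of jumps tend to infinity. At stage $j$, choose $\tau_j\ge j$ beyond the last jump of $x^j$. Choose a closed ball $B_j$ centred at $x_0^j$, contained in $B_{j-1}$ if $j\ge1$, all of whose points generate strict runs with the word of $x^j$ on $[0,\tau_j]$. Lemma 3(ii) lets us take $x_0^{j+1}\in\operatorname{int}B_j$.

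A point of $\bigcap_jB_j$ generates a strict run with infinitely many jumps. This solution switches infinitely often, a contradiction.

*Proof of (ii).* The implications (b)⇒(c) and (d)⇒(a) are immediate, and (c)⇒(d) is Theorem 2(i).

To prove (a)⇒(b), choose $\ell_0,\dots,\ell_{\nu+1}$ recursively, so that (3) holds for all large $L$. Suppose that the test fails at such a level. Lemma 4 turns a walk of weight greater than $p$ into a finite chain from $\star$ to $\star$ with more than $p$ jumps. Lemma 3 turns this chain into a finite strict run with the same number of jumps. Hence $p^\star>p$.

*Proof of (iii).* For $R\ge1$, set $\ell_j=(C_2R^d)^j$. The number of matrices (2) with $\tau\le C_1\ell_\nu$ and at most $p+1$ jumps is at most $C\ell_\nu^{\,n+p+2}$, which is polynomial in $R$. By Proposition 1, outside a subset of $Q$ of measure at most $Ce^{-R/2}$, the system is non-degenerate and we may take
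$$\ln\Gamma(C_1\ell_j)\le C_3\ell_jR^d\qquad(0\le j\le\nu),$$
where $C_3$ does not depend on $C_2$. Fix $C_2=C_1(1+C_3)$, which gives the first part of (3).

For large $L$, define $R$ by $L=C_1(C_2R^d)^{\nu+1}$, so that $R=cL^\alpha$. Outside the exceptional set, (3) holds, and the proof of (ii) shows that the test is exact. The remaining values of $L$ are covered by enlarging $C$. ∎

*Proof of Corollary 1.* Correctness follows from Theorem 2(i) and Section II-A. Consider the parameters that satisfy Assumption 1 and have either the robust bound $p$ or a finite strict run with $p+1$ jumps. They form an open set. By the proof of Theorem 3(ii), it contains all non-degenerate parameters. The procedure stops on this set by Theorem 2(ii), since the width of the gates $U_a(L)$ tends to zero. ∎

## VI. Applications

In both examples, $n=m=2$, $x_t=(y_{t-1},y_t)^\top$, $\mathcal C_1=\{y_t\ge0\}$ and $\mathcal C_2=\{y_t\le0\}$. Both systems are continuous and have invertible modes.

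### A. An open set of systems with more than $n$ switches

Consider $y_{t+1}=y_{t-1}-2|y_t|$, that is,
$$A_1=\begin{bmatrix}0&1\\1&-2\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1\\1&2\end{bmatrix}.$$
Assumption 1 holds. There are two anchors: $a$ along $(1,\sqrt2-1)^\top$ and $b$ along $-(1,\sqrt2+1)^\top$. For large $L$, their gates lie, apart from the origin, in the open positive and negative quadrants.

Since $y_{t+1}\le y_{t-1}$, the open negative quadrant is forward invariant and the open positive quadrant is backward invariant. So edges entering $a$ or leaving $b$ have weight $0$, and there is no edge $b\to a$. Each walk in the test thus has at most one edge of positive weight.

If a run uses mode $2$ at time $s$, then $y_s\le0$ and $(y_s,y_{s+1})\ne0$. Therefore
$$y_{s+2}=y_s-2|y_{s+1}|<0,\qquad y_{s+3}=y_{s+1}-4|y_{s+1}|+2y_s<0,$$
and the run stays in mode $2$ from time $s+2$ on. Every edge has weight at most $3$, and the test is passed for $p=3$.

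The initial state $(5,3)^\top$ gives the outputs $3,-1,1,-3$, a strict run with three jumps. By Theorem 2, $p^\star=3$ for this system and all nearby ones. Theorem 4 of [1], whose conclusion is $p^\star\le n$, cannot cover any of them.

### B. Finite but unbounded switching

Consider $y_{t+1}=y_{t-1}+\min(0,y_t)$, that is,
$$A_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1\\1&1\end{bmatrix}.$$
If $y_t\ge0$ for all $t\ge0$, the solution never switches. If $y_s<0$ for some $s\ge0$, then for all $j\ge0$,
$$y_{s+2j}\le y_s,\qquad y_{s+2j+1}\le y_{s-1}+(j+1)y_s.$$
The output is eventually negative. Hence every solution switches finitely often.

However, the initial state $(N,-1)^\top$ gives the outputs $-1,N-1,-1,N-2,\dots$, with at least $2N-2$ switches. So $p^\star=\infty$, and Theorem 3(i) cannot be extended to all systems. Here $A_1$ has the eigenvalues $\pm1$, which violates Assumption 1.

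## VII. Conclusion

For almost every CLS on a given polyhedral partition, four properties coincide: finite switching of each solution, a uniform bound, a robust bound, and a passed test with at most $mn$ gates. When they hold, Corollary 1 applied to $p=0,1,\dots$ finds the exact maximal number of switches, and Theorem 1 decides stability.

We do not obtain a procedure that stops with the answer $p^\star=\infty$. For degenerate systems, a bound may hold without being robust, and our test then cannot certify it. We have not optimized the exponent $\alpha$ or estimated how the constants grow with $n$ and $p$, and a numerical study of the insulin model of [1] remains to be done.

## Appendix: Proof of Proposition 1

The idea is to bound $\det G$ from below at one linear system, and to carry this bound to $\theta_0$ by analytic continuation.

### A. Cartan's estimate

We use the following form of the minimum modulus theorem [12, Chapter I, Theorem 11]. Let $f$ be holomorphic with $|f|\le1$ on $|z|<12$, and let $|f(z^*)|\ge e^{-M}$ for some $|z^*|\le1$. Then, for $R\ge1$, we have $|f|\ge e^{-MR}$ on the unit disc, outside discs whose radii sum to at most an absolute constant times $e^{-R}$.

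Now let $F$ be holomorphic with $|F|\le1$ on the polydisc of radius $12$ in $\mathbb C^N$. Suppose that $|F|\ge e^{-M}$ at some point of the unit polydisc. Applying the estimate to one variable at a time gives two consequences, the first by Fubini's theorem.

**(C1)** The set $\{x\in[-1,1]^N:|F(x)|<e^{-MR^N}\}$ has measure at most $C_Ne^{-R}$.

**(C2)** Every non-empty open subset $O$ of the unit polydisc contains a point where $|F|\ge e^{-C_OM}$, with $C_O$ depending only on $O$.

### B. A connected manifold of eigenvectors

Fix the end modes $i=i_0$ and $j=i_\tau$; there are finitely many choices. Let $\mathcal P_{\mathbb C}$ be the complexification of $\mathcal P$. Let $\mathcal M$ be the set of triples $(\theta,S,S')$, with $\theta\in\mathcal P_{\mathbb C}$, such that each of $S^{-1}A_iS$ and $S'^{-1}A_jS'$ is diagonal with distinct diagonal entries. If $A_i=A_j$ identically on $\mathcal P$, we also require $S'=S$.

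The set $\mathcal M$ is a complex manifold. It is a locally trivial bundle over the complement of a proper algebraic subset of $\mathcal P_{\mathbb C}$, and this base is connected. We claim that $\mathcal M$ is connected.

The points $((A,\dots,A),S,S)$ form a connected set, parametrized by $S\in GL_n(\mathbb C)$ and an ordered tuple of distinct eigenvalues. By path lifting, every point of $\mathcal M$ can be joined to a point $((A,\dots,A),S,S')$, for any chosen $A$ with simple spectrum. This proves the claim if $A_i=A_j$ identically.

Otherwise, take $(A'_1,\dots,A'_m)\in\mathcal P$ and a row $e$ such that $K=e(A'_j-A'_i)\ne0$. Choose $A$ with $(K,A)$ observable. For $B\in\mathbb C^n$, the tuple
$$\theta(B)=\big(A+Be(A'_u-A'_i)\big)_{u=1}^m$$
belongs to $\mathcal P_{\mathbb C}$. Its $i$th matrix is $A$ and its $j$th is $A+BK$. By pole placement, $B\mapsto\det(zI-A-BK)$ is an affine bijection onto the monic polynomials of degree $n$.

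Move the eigenvalues, through tuples of distinct complex numbers, from the order given by $S'$ to the order given by $S$. This defines a loop of vectors $B$ based at $0$. Its lift, with $S$ fixed, carries $S'$ to $S$ up to non-zero column scalings. Since $\mathbb C\setminus\{0\}$ is connected, the claim follows.

On $\mathcal M$, define (2) using the first $k$ columns of $S$ and the first $r$ rows of $S'^{-1}$. Each $\det G$ is holomorphic. On any compact set, $|\det G|\le e^{C(\tau+1)}$, with $C$ independent of $G$.

### C. A reference point

Choose an invertible $S$ such that, for every linearly independent subset of $H$, all maximal minors of the matrix with rows $hS$ are non-zero. This excludes finitely many proper algebraic sets. Let all modes equal $S\operatorname{diag}(\beta,\beta^2,\dots,\beta^n)S^{-1}$, with $\beta>1$, and take $S'=S$. Then
$$|\det G|=\beta^{\tau(1+\dots+r)}\left|\det\big[(h_qS)_u\,\beta^{ut_q}\big]_{1\le q\le s,\ r<u\le k}\right|.$$

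Expand the last determinant by Laplace's rule along the groups of rows with equal times. Each term assigns a time $t(u)$ to each column $u$, with prescribed multiplicities. It equals $\beta^{\sum_uu\,t(u)}$ times a coefficient from a fixed finite set of non-zero numbers. There are at most $n!$ terms.

By the strict rearrangement inequality, the non-decreasing assignment is the only one with the largest exponent. All other exponents are smaller by at least $1$. For one sufficiently large $\beta$, we therefore have $|\det G|\ge c>0$ for all $G$ simultaneously.

### D. End of the proof

Call a point of $\mathcal M$ *good* if, for each neighbourhood $O$ of it, there is $C$ such that
$$\sup_O|\det G|\ge e^{-C(\tau+1)}\quad\text{for all }G.$$
The reference point is good, and the set of good points is closed by its definition. It is also open, by (C2) applied to $e^{-C(\tau+1)}\det G$ in a relatively compact chart centred at a good point. Since $\mathcal M$ is connected, all points are good.

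On a small complex polydisc around $\theta_0$, in real linear coordinates of $\mathcal P$, choose eigenvector matrices $S(\theta),S'(\theta)$ holomorphically. Order them at $\theta_0$ as in Section III, with $S'=S$ when required. By Assumption 1, this remains the prescribed order for nearby real $\theta$.

Nearby points of $\mathcal M$ differ from this section by column scalings close to $1$. These change $\det G$ by a factor bounded above and below independently of $G$, and so does the normalization to unit eigenvectors. After rescaling the polydisc, (C1) thus applies to $e^{-C(\tau+1)}\det G$ with $N=d$ and $M=O(\tau+1)$. It gives
$$|\det G|\ge\exp(-C(\tau+1)R^d)$$
on a real neighbourhood $Q$ of $\theta_0$, outside a set of measure at most $Ce^{-R}$. Since the entries of $G$ are at most $e^{C(\tau+1)}$ in modulus, Cramer's rule completes the proof. ∎
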